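# On Almost Sure Efficiency of Tikhonov Regularization in Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear inverse problems in Gaussian white noise. The operator is assumed to be bi-Lipschitz in a sufficiently weak Hilbert norm and to have a Lipschitz derivative. For solutions drawn from the Gaussian measure associated with the penalty, we prove a convolution theorem: up to an explicit remainder, the loss of any estimator in any norm is determined by its deviation from the Tikhonov estimator. For elliptic problems on a torus this gives the exact $L_p$ error of Tikhonov regularization, for all $p$ in a range set by a Sobolev embedding. For $p<\infty$, any other estimator can improve this constant only on a null set. In $L_2$ the same estimator is asymptotically minimax, with exact constant, on localized balls of the Besov space $B^r_{2\infty}$ that do not depend on the operator. The assumptions are verified, for every $r>0$, for a Schrödinger equation and for data assimilation in the two-dimensional Navier–Stokes equations.

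**AMS classification:** 62G20, 62C20, 65J20, 35R30.

**Keywords:** Tikhonov regularization, nonlinear inverse problem, asymptotic efficiency, convolution theorem, asymptotic minimaxity.

## 1. Introduction

The Tikhonov regularization algorithm (TRA) is the standard method for ill-posed equations. Ermakov [6] showed that in diagonal linear problems with Gaussian noise it is asymptotically minimax, with exact constant, on a ball of $B^r_{2\infty}$. In contrast to Pinsker's theorem [16], the least favourable variances there depend neither on the noise level nor on the operator.

This suggests that TRA could play the role that maximum likelihood plays in the theory of Le Cam and Hájek [10, 14]. It would be a single rule, efficient in all regular models and for many losses at once, which can be beaten only on a null set. Sobolev balls admit no such theory, since an estimator can be superefficient at all their points [3].

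We prove that TRA has this property for nonlinear operators satisfying the stability and smoothness conditions A1–A3 below. Theorem 2.1 is a convolution theorem for arbitrary norms. For elliptic problems, Theorem 2.2 gives exact almost sure constants in $L_p$, and Theorem 2.3 gives exact minimaxity in $L_2$. The regularization parameter is the same for all operators and all losses. The smoothness $r$ and the scale $q$ of the penalty are fixed in advance.

For linear operators, Theorem 2.1 follows easily from Gaussian conjugacy; the behaviour of such estimators at almost every solution was studied in [5, 7]. For nonlinear problems, rates of convergence are known [9, 15, 19]. There are also Bernstein–von Mises theorems for smooth functionals and for prediction [13], and Gaussian approximations of the posterior under restrictions on the effective dimension [18]. Exact constants for recovering the solution itself are known in linear models, in $L_2$ [1, 6, 16] and in the uniform norm [12]. We know of no earlier result of this kind for nonlinear PDE problems.

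The proof does not need the posterior to be close to a Gaussian law in total variation, and this is why rough solutions are covered. We show that the posterior is locally a Gaussian measure multiplied by the exponential of a Lipschitz function. The Lipschitz constant may be large, but it is small compared with the square root of the effective dimension.

The letters $c,C$ denote positive constants that do not depend on the noise level, the estimator or the loss. We write $a\asymp b$ if $c\le a/b\le C$.

## 2. Main Results

Let $H,\mathcal Y$ be real separable Hilbert spaces. Let $\Lambda$ be an operator on $H$ with an orthonormal eigenbasis and eigenvalues $\lambda_j\ge1$, $\lambda_j\asymp j^{1/d}$. Put $\|x\|_\alpha=\|\Lambda^\alpha x\|$ and denote the corresponding spaces by $H^\alpha$. Let $\Pi_\lambda$ be the projection on the eigenvectors with $\lambda_j\ge\lambda$.

Fix $r>\beta\ge0$ and $q>0$, and put
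$$
s=r+d/2,\qquad [x]=\sup_{\lambda\ge1}\lambda^r\|\Pi_\lambda x\|,\qquad \mu=\mathcal N(0,q\Lambda^{-2s}).
$$
Thus $[x]$ is the $B^r_{2\infty}$ norm used in [6]. It is finite $\mu$-almost surely.

Let $D\subset H^\beta$ be bounded, closed and convex, with nonempty interior $D^\circ$. Denote by $D_L$ the set of $x$ with $[x]\le L$ whose $H^\beta$-distance from the complement of $D$ is at least $1/L$. These sets exhaust $D^\circ$ up to a $\mu$-null set. We observe
$$
Y=F(x)+\epsilon\xi,\qquad x\in D,
$$
where $F:D\to\mathcal Y$ is known and $\xi$ is Gaussian white noise on $\mathcal Y$. The TRA estimator $\hat x$ is any measurable minimizer over $D\cap H^s$ of
$$
\|F(y)\|^2-2\langle Y,F(y)\rangle+q^{-1}\epsilon^2\|y\|_s^2 .\tag{2.1}
$$

Let $a$ be a positive continuous function on $[1,\infty)$, and put $|h|=\|a(\Lambda)h\|$. We assume the following.

**A1.** $\|F(x)-F(y)\|\asymp|x-y|$ for $x,y\in D$.

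**A2.** $F$ has a derivative $A_x$ at each $x\in D^\circ$, and $\|(A_x-A_y)h\|\le C\|x-y\|_\beta\,|h|$.

**A3.** $\lambda^\kappa a(\lambda)$ is nonincreasing for some $\kappa\ge0$ with $r+\kappa>d/2$.

Condition A1 is that of Hofmann and Mathé [11]. It implies $\|A_xh\|\asymp|h|$. Condition A3 allows both mildly and severely ill-posed problems.

Define $k=k_\epsilon\to\infty$, $N$, $\eta$ and $\Sigma_x$ by
$$
a(k)k^{-s}=\epsilon,\qquad N=k^d,\qquad \eta=k^{\beta-r},\qquad \Sigma_x=(q^{-1}\Lambda^{2s}+\epsilon^{-2}A_x^*A_x)^{-1},
$$
and put $|||h|||^2=\|h\|_s^2+\epsilon^{-2}|h|^2$.

A *loss* is a lower semicontinuous seminorm $\|\cdot\|_*:H\to[0,\infty]$ that is finite $\mu$-almost surely. We consider estimators $\tilde x$ with $\|\tilde x\|_*<\infty$. Put
$$
\sigma=\sup_{|||h|||\le1}\|h\|_*,\qquad m_x(v)=E\|v+g\|_*,\quad g\sim\mathcal N(0,\Sigma_x).
$$
By symmetry and convexity, $m_x(v)\ge m_x(0)$.

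**Theorem 2.1.** *Assume A1–A3. For every $L$ there are $C$ and $\epsilon_0$ such that, for all $\epsilon<\epsilon_0$, all $z\ge1$, every loss and every estimator $\tilde x$,*
$$
\int_{D_L}P_x\Big(\big|\,\|\tilde x-x\|_*-m_x(\tilde x-\hat x)\big|>C\eta\,m_x(0)+C\sigma(\eta\sqrt N+z)\Big)\mu(dx)\le C(e^{-z^2}+e^{-N}).
$$

So every estimator behaves as if its error were its deviation from TRA plus an independent Gaussian vector.

**Corollary 2.1.** *Assume A1–A3 and $\sigma(1+\eta\sqrt N)=o(m_x(0))$. Then, for any estimators $\tilde x$,*
$$
\|\tilde x-x\|_*=(1+o(1))\,m_x(\tilde x-\hat x)\ \ge\ (1+o(1))\,\|\hat x-x\|_* \tag{2.2}
$$
*in probability, when $x$ has the law $\mu(\cdot\,|D^\circ)$. Suppose that along a sequence $\epsilon_n$ also $\log n=o(N)$ and $\sigma\sqrt{\log n}=o(m_x(0))$. Then (2.2) holds almost surely for $\mu$-almost every $x\in D^\circ$.*

*The norm of $H$ always satisfies the first hypothesis, and for it (2.2) gives*
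$$
\|\tilde x-x\|^2=(1+o(1))\big(\operatorname{tr}\Sigma_x+\|\tilde x-\hat x\|^2\big).
$$

The last identity shows that every efficient estimator coincides with TRA to first order.

We now compute the constants. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized measure $dt$. Let $d\omega$ be the surface measure on $S^{d-1}$, of total mass $\omega_d$.

**B1.** $H=L_2(\mathbb T^d)$, $\Lambda$ is the Fourier multiplier $\max(1,|j|)$, and $a(\lambda)=\lambda^{-\kappa}$.

**B2.** For $x\in D^\circ$, the operator $B_x=\Lambda^\kappa A_x^*A_x\Lambda^\kappa$ belongs to the $C^*$-algebra generated by the compact operators, the multiplications by continuous functions, and the Fourier multipliers $\psi(j/|j|)$ with $\psi\in C(S^{d-1})$.

This algebra contains the classical pseudodifferential operators of order zero. The principal symbol is a $*$-homomorphism from it to $C(\mathbb T^d\times S^{d-1})$ that vanishes on compact operators [4]. Let $b_x(t,\omega)$ be the symbol of $B_x$. By A1, $b_x\asymp1$, and by A2 it depends continuously on $x$. In B1 one may also take the subspace of mean-zero functions. Operators are then extended to constants by the identity, which affects no symbol.

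Put $\gamma=2r/(2r+2\kappa+d)$, so that $k^{-r}=\epsilon^\gamma$, and
$$
V_x(t)=\frac{\pi q^{1-\gamma}}{(2r+2\kappa+d)\sin\pi\gamma}\int_{S^{d-1}}b_x(t,\omega)^{-\gamma}\,d\omega .
$$
With $Z$ standard normal, define
$$
R_p(x,\epsilon)=\epsilon^\gamma\Big(E|Z|^p\!\int V_x^{p/2}dt\Big)^{1/p}\quad(p<\infty),\qquad R_\infty(x,\epsilon)=\epsilon^\gamma\big(2d\log k\,\max_t V_x(t)\big)^{1/2}.
$$

**Theorem 2.2.** *Assume A1–A3, B1 and B2. Let $1\le p\le\infty$ and $r-\beta>d(1/2-1/p)$. If $p<\infty$ and $\epsilon=n^{-1/2}$, then for any estimators $\tilde x$ and $\mu$-almost every $x\in D^\circ$, almost surely*
$$
\lim_{n\to\infty}\frac{\|\hat x-x\|_{L_p}}{R_p(x,\epsilon)}=1,\qquad \liminf_{n\to\infty}\frac{\|\tilde x-x\|_{L_p}}{R_p(x,\epsilon)}\ge1 .
$$
*For all such $p$, including $p=\infty$, these relations hold in probability as $\epsilon\to0$, when $x$ has the law $\mu(\cdot\,|D^\circ)$.*

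The restriction on $p$ is void for $p\le2$. For $\beta=0$ it says that balls of $B^r_{2\infty}$ are compact in $L_p$.

In $L_2$ the typical solutions can be replaced by deterministic classes. Put $P=q\omega_d/(2r)$. We call a set $\Theta$ *locally $P$-regular* if
$$
\limsup_{\lambda\to\infty}\ \sup_{x\in\Theta}\ \lambda^{2r}\sum_{|j|\ge\lambda}|\psi(j/|j|)\,(\varphi x)_j|^2\le P\int|\varphi|^2dt\int|\psi|^2\frac{d\omega}{\omega_d}\tag{2.3}
$$
for all trigonometric polynomials $\varphi$ and all $\psi\in C(S^{d-1})$. Here $(\varphi x)_j$ are Fourier coefficients. This is the condition of [6], imposed in each region and each direction. It does not involve $F$.

**Theorem 2.3.** *Assume A1–A3, B1 and B2. Let $\Theta\subset D_L$ be of one of the following two kinds.*

*(i) $\Theta$ is locally $P$-regular and $\mu(\Theta)>0$.*

*(ii) $\Theta=\{x\in U:[x]^2\le P\}\neq\emptyset$, where $U$ is open in $H^\beta$, and each $b_x$ is constant in $(t,\omega)$.*

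*Then*
$$
\lim_{\epsilon\to0}\ \sup_{x\in\Theta}\frac{E_x\|\hat x-x\|^2}{R_2^2(x,\epsilon)}=\lim_{\epsilon\to0}\ \inf_{\tilde x}\sup_{x\in\Theta}\frac{E_x\|\tilde x-x\|^2}{R_2^2(x,\epsilon)}=1 .
$$
*Moreover, there are locally $P$-regular sets, independent of $F$, whose $\mu$-measure is arbitrarily close to one.*

In the following two examples $\beta=0$, and all assumptions hold for every $r>0$.

**Example 2.1 (Schrödinger equation).** Let $d\le3$, and let $f>0$ be smooth. Let $F(x)=u_x\in\mathcal Y=L_2(\mathbb T^d)$ solve $-\Delta u+xu=f$. Take $D=\{x:\|x\|\le R,\ -\Delta+x\ge c_0\}$ with $R>c_0>0$. Then $\kappa=2$, $b_x=u_x^2$, $\gamma=2r/(2r+4+d)$, and
$$
V_x(t)=\frac{\pi\omega_d\,q^{1-\gamma}}{(2r+4+d)\sin\pi\gamma}\,u_x(t)^{-2\gamma}.
$$

**Example 2.2 (Navier–Stokes equations).** Let $H$ consist of the mean-zero divergence-free fields on $\mathbb T^2$, and let $D$ be a ball in $H$. Let $F(x)\in\mathcal Y=L_2(0,T;H)$ be the solution with initial velocity $x$, viscosity $\nu$ and known force in $L_2(0,T;H^{-1})$. In this problem TRA is the method known as 4D-Var.

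We identify $H$ with mean-zero scalar functions by the isometry $\nabla^\perp\Lambda^{-1}$. Then $\kappa=1$, $b_x=1/(2\nu)$, $\gamma=r/(r+2)$, and
$$
R_2^2=\frac{\pi^2q^{1-\gamma}}{(r+2)\sin\pi\gamma}\,(2\nu\epsilon^2)^\gamma .
$$
By Theorem 2.3(ii), this is the asymptotic minimax risk on every Besov ball $\{[x]^2\le P\}$ contained in $D^\circ$, and 4D-Var attains it.

## 3. Proof of Theorem 2.1

We use three standard facts on Gaussian measures [2].

- **(G1)** If the increments of one centred Gaussian process are dominated in $L_2$ by those of another, so is its expected supremum.
- **(G2)** A measurable function that is $\Gamma$-Lipschitz along the Cameron–Martin space deviates from its mean by more than $\Gamma u$ with probability at most $2e^{-u^2/2}$.
- **(G3)** If a set has measure at least $1/4$, then the points at Cameron–Martin distance more than $u$ from it have measure at most $Ce^{-u^2/4}$.

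Constants may depend on $L$, and $\epsilon$ is small.

**Preliminary estimates.** We have $|||h|||^2=\sum e_jh_j^2$, where $e_j=\lambda_j^{2s}+\epsilon^{-2}a(\lambda_j)^2\ge\max(\lambda_j,k)^{2s}$. Hence
$$
\|h\|\le k^{-s}|||h|||,\quad \|h\|_\beta\le k^{\beta-s}|||h|||,\quad \sum_j e_j^{-1}\asymp k^{-2r},\quad \sum_j \frac{a(\lambda_j)^2}{e_j}\le C\epsilon^2N.\tag{3.1}
$$
Also $\langle\Sigma_y^{-1}h,h\rangle\asymp|||h|||^2$, uniformly in $y\in D^\circ$.

Introduce the convex sets
$$
\mathbb S=\{h:[h]\le1,\ |h|\le\epsilon\sqrt N\},\qquad \mathbb E=\{h:|||h|||\le1\}.
$$
The lower bound on $e_j$ gives $\sqrt N\,\mathbb E\subset\mathbb S$. For a white noise $\xi'$ on $H$,
$$
\sup_{h\in\mathbb S}\|h\|_\beta\le C\eta,\qquad E\sup_{h\in\mathbb S}\langle\xi',a(\Lambda)h\rangle\le C\epsilon N.\tag{3.2}
$$
To see this, use the bound on $|h|$ for the coordinates with $\lambda_j<k$, and the bound on $[h]$ on the blocks $2^lk\le\lambda_j<2^{l+1}k$. The $l$-th block contributes at most $C2^{l(\beta-r)}\eta$ to the first quantity and $C2^{l(d/2-r-\kappa)}\epsilon N$ to the second. Both series converge.

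Condition A2 has a symmetric form:
$$
\|(A_y-A_{y'})h\|\le C|y-y'|\,\|h\|_\beta .\tag{3.3}
$$
Indeed, integration along the segment from $y'$ to $y$ and A2 give
$$
\|F(y+uh)-F(y)-F(y'+uh)+F(y')\|\le Cu\|h\|_\beta|y-y'|.
$$
Divide by $u$ and let $u\to0$.

By A3, Besov balls have $\delta$-entropy $O(\delta^{-d/(r+\kappa)})$ in the norm $|\cdot|$, with exponent less than 2. By Dudley's theorem, A1 and (3.3), the fields $\langle\xi,F(y)\rangle$ and $\langle\xi,A_yh\rangle$ have continuous versions for $[y]$ and $\|h\|_s$ bounded. By the Itô–Nisio theorem, their expansions in a basis of $\mathcal Y$ converge uniformly on compact index sets. So the second field is the derivative of the first. We use these versions, and write
$$
\ell(y)=\epsilon^{-2}\big(\langle Y,F(y)\rangle-\tfrac12\|F(y)\|^2\big)
$$
for the log-likelihood.

**Lemma 3.1.** *There is $K_0$ such that, for each fixed $K\ge K_0$ and all $x\in D_L$, the following hold with probability at least $1-Ce^{-N}$.*

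*(a) $\hat x\in x+K_0\mathbb S$.*

*(b) For all $y\in x+2K\mathbb S$ and $h\in H^s$,*
$$
\big|\partial_h\ell(y)-\epsilon^{-1}\langle\xi,A_xh\rangle+\epsilon^{-2}\langle A_x(y-x),A_xh\rangle\big|\le C\eta\sqrt N\,|||h|||.
$$

*Proof.* By (3.2), $x+2K\mathbb S\subset D^\circ$.

(a) Put $\bar x=x-\Pi_kx$. Then $x-\bar x\in L\mathbb S$ and $\|\bar x\|_s^2\le CN$. For $y\in D\cap H^s$ put $\rho(y)=|||y-\bar x|||/\sqrt N$.

By A1, (G1) and (3.2), the supremum of $\langle\xi,F(y)-F(\bar x)\rangle$ over $\rho(y)\le2^i$ has mean at most $C2^i\epsilon N$. The standard deviation of each term is at most $C2^i\epsilon\sqrt N$. Apply (G2) with $u^2=2^{i+1}N$ and sum over $i\ge0$. With probability at least $1-Ce^{-N}$,
$$
\langle\xi,F(y)-F(\bar x)\rangle\le C\epsilon N(1+\rho(y))^{3/2}\quad\text{for all }y .
$$
Up to a constant term, the functional (2.1) divided by $\epsilon^2$ equals
$$
\epsilon^{-2}\|F(y)-F(x)\|^2-2\epsilon^{-1}\langle\xi,F(y)\rangle+q^{-1}\|y\|_s^2 .
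$$
By A1, its value at $y$ minus its value at $\bar x$ is at least $N(c\rho^2-C(1+\rho)^{3/2})$. Therefore $\rho(\hat x)\le C$, which gives (a).

The same bounds and the Borel–Cantelli lemma show that (2.1) is almost surely coercive. Balls of $H^s$ are compact in $H^\beta$, so a minimizer exists.

(b) We have
$$
\partial_h\ell(y)=\epsilon^{-1}\langle\xi,A_yh\rangle-\epsilon^{-2}\langle F(y)-F(x),A_yh\rangle .
$$
By A2 and (3.2),
$$
\|F(y)-F(x)-A_x(y-x)\|\le C\eta\epsilon\sqrt N,\qquad \|(A_y-A_x)h\|\le C\eta\epsilon|||h||| .
$$
Since $\|F(y)-F(x)\|\le C\epsilon\sqrt N$, this handles the second term.

It remains to bound $X(y,h)=\langle\xi,(A_y-A_x)h\rangle$ on $(x+2K\mathbb S)\times\mathbb E$. By A2, (3.1) and (3.3), its increments have standard deviation at most
$$
C\eta|h-h'|+Ck^{\beta-s}|y-y'|.
$$
By (G1) and (3.2),
$$
E\sup X\le C\eta\epsilon\sqrt N+Ck^{\beta-s}\epsilon N=2C\eta\epsilon\sqrt N .
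$$
Each $X(y,h)$ has standard deviation at most $C\eta\epsilon$. Now (G2) with $u^2=2N$ gives (b). ∎

On the event of the lemma, $\hat x$ is an interior minimizer, so
$$
\partial_h\ell(\hat x)=q^{-1}\langle\hat x,h\rangle_s,\qquad h\in H^s.\tag{3.4}
$$
Inserting (3.4) in (b) gives
$$
|||\hat x-x^{\rm lin}|||\le C\eta\sqrt N,\qquad x^{\rm lin}=\epsilon^{-2}\Sigma_xA_x^*(A_xx+\epsilon\xi).\tag{3.5}
$$

**A good set of data.** Let $g\sim\mathcal N(0,\Sigma_y)$. By (3.1), $E|g|^2\le C\epsilon^2N$. Also $E[g]\le C$. Indeed, $2^{lr}\|\Pi_{2^l}g\|$ has bounded mean and Lipschitz constant $O(2^{-ld/2})$, so (G2) controls the supremum over $l$. In particular $[x]<\infty$ $\mu$-almost surely. We can therefore fix $K\ge K_0$ such that $P(g\in K\mathbb S)\ge1/2$ for all $y\in D^\circ$.

Put $S=\hat x+K\mathbb S$ and $A=A_{\hat x}$. Call $Y$ *good* if $S\subset D^\circ$, (3.4) holds, and
$$
\big|\partial_h\ell(y)-\partial_h\ell(\hat x)+\epsilon^{-2}\langle A(y-\hat x),Ah\rangle\big|\le C_1\eta\sqrt N\,|||h|||\tag{3.6}
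$$
for all $y\in S$ and $h\in H^s$. This is a property of $Y$ alone.

Subtract the inequalities of Lemma 3.1(b) at $y$ and at $\hat x$, and replace $A_x$ by $A$ using A2. For a suitable $C_1$ we obtain
$$
P_x(Y\text{ is good and }x\in S)\ge1-Ce^{-N},\qquad x\in D_L.\tag{3.7}
$$

**The posterior measure.** Let $x$ have the law $\mu(\cdot\,|D)$. Its conditional law $\pi_Y$ given $Y$ is proportional to $e^{\ell}1_D\,\mu$. Fix a good $Y$, and let $\mathsf G=\mathcal N(\hat x,\Sigma_{\hat x})$. By the Cameron–Martin formula,
$$
\frac{d\mathsf G}{d\mu}(y)\propto\exp\Big(q^{-1}\langle y,\hat x\rangle_s-\frac{\|A(y-\hat x)\|^2}{2\epsilon^2}\Big).
$$
Here the series $\langle y,\hat x\rangle_s$ converges on a linear subspace of full measure that contains $H^s$. So on $S$ the posterior is proportional to $e^W\mathsf G$, where
$$
W(y)=\ell(y)-q^{-1}\langle y,\hat x\rangle_s+\frac{\|A(y-\hat x)\|^2}{2\epsilon^2}.
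$$
By (3.4), $\partial_hW(y)$ is exactly the expression estimated in (3.6). Since $S$ is convex, $W$ is $\Gamma$-Lipschitz on $S$ along the Cameron–Martin space of $\mathsf G$, with $\Gamma=C\eta\sqrt N$.

Let $w_0$ be a median of $W$ under $\mathsf G(\cdot\,|S)$. Both $S\cap\{W\le w_0\}$ and $S\cap\{W\ge w_0\}$ have $\mathsf G$-measure at least $1/4$. By (G3), $\mathsf G(S\cap\{W>w_0+\Gamma u\})\le Ce^{-u^2/4}$. Hence
$$
\int_Se^{2(W-w_0)}d\mathsf G\le Ce^{C\Gamma^2},\qquad \int_Se^{W-w_0}d\mathsf G\ge\frac14 .
$$
By the Cauchy–Schwarz inequality, every Borel set $E$ satisfies
$$
\pi_Y(E\cap S)\le\pi_Y(E\,|\,S)\le Ce^{C\Gamma^2}\,\mathsf G(E)^{1/2}.\tag{3.8}
$$

**Conclusion.** Given $Y$, the function $y\mapsto\|\tilde x-y\|_*$ is $C\sigma$-Lipschitz along the Cameron–Martin space of $\mathsf G$. Its $\mathsf G$-mean is $m_{\hat x}(\tilde x-\hat x)$. Apply (G2) with $u=C(\Gamma+z)$, and then (3.8) and (3.7). Outside an event of probability at most $C(e^{-z^2}+e^{-N})$, for $x\in D_L$ we have $x\in S$ and
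$$
\big|\,\|\tilde x-x\|_*-m_{\hat x}(\tilde x-\hat x)\big|\le C\sigma(\eta\sqrt N+z).
$$
When $x\in S$, A2 gives $(1-C\eta)\Sigma_x\le\Sigma_{\hat x}\le(1+C\eta)\Sigma_x$. By Jensen's inequality, $E\|v+g\|_*$ increases with the covariance of $g$. So $m_{\hat x}(v)$ lies between the two numbers $E\|v+\sqrt{1\pm C\eta}\,g\|_*$, where $g\sim\mathcal N(0,\Sigma_x)$. Each of them differs from $m_x(v)$ by at most $C\eta\,m_x(0)$. This proves Theorem 2.1. ∎

*Proof of Corollary 2.1.* All $\Sigma_x$ are comparable, so the hypotheses hold uniformly in $x$. Apply the theorem to $\tilde x$ and to $\hat x$, use $m_x(v)\ge m_x(0)$, and let $L\to\infty$. For the almost sure statement, take $z^2=2\log n$ and use the Borel–Cantelli lemma and Fubini's theorem.

For the norm of $H$, (3.1) gives $\sigma\le k^{-r}/\sqrt N$ and $\operatorname{tr}\Sigma_x\asymp k^{-2r}$. By (G2), $m_x(v)^2=\|v\|^2+\operatorname{tr}\Sigma_x+O(\sigma^2)$. ∎

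## 4. Proof of Theorem 2.2

By (3.1), $\|h\|_{L_\infty}\le Ck^{-r}|||h|||$. Interpolation with $L_2$ gives, for the loss $L_p$,
$$
\sigma\le Ck^{-s+d(1/2-1/p)_+}.
$$
Our assumption on $p$ therefore gives $\sigma\eta\sqrt N=o(k^{-r})$. Moreover $\sigma\sqrt{\log k}=o(k^{-r})$ for $p<\infty$, and $\sigma=O(k^{-r})$ for $p=\infty$. By Corollary 2.1, it suffices to prove $m_x(0)\sim R_p(x,\epsilon)$.

We use an elementary version of the semiclassical calculus that underlies microlocal defect measures [8]. The space $H$ is complexified.

**Symbols.** Let $X=\mathbb T^d\times(\mathbb R^d\setminus\{0\})$. Consider finite sums $f(t,\zeta)=\sum_le^{il\cdot t}f_l(\zeta)$, with $f_l$ continuous and compactly supported in $\mathbb R^d\setminus\{0\}$. Let $\operatorname{Op}(f)$ be the family, indexed by $k$, of operators $\sum_le^{il\cdot t}f_l(j/k)$, where $f_l(j/k)$ denotes a Fourier multiplier.

Let $\mathfrak Q$ be the $C^*$-algebra of bounded families of operators, modulo those tending to zero in norm as $k\to\infty$. By uniform continuity of the $f_l$, the map $\operatorname{Op}$ is a $*$-homomorphism into $\mathfrak Q$. Counting the terms of $|f|^{2n}$ gives
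$$
\|\operatorname{Op}(f)\|^{2n}=\|\operatorname{Op}(|f|^{2n})\|\le C_fn^d\sup|f|^{2n}.
$$
So $\|\operatorname{Op}(f)\|\le\sup|f|$, and $\operatorname{Op}$ extends to $C_0(X)$.

We say that a bounded family $T$ *has symbol* $\tau$, a bounded continuous function on $X$, if
$$
T\operatorname{Op}(f)=\operatorname{Op}(f)T=\operatorname{Op}(\tau f)\quad\text{in }\mathfrak Q,\qquad f\in C_0(X).
$$
This property passes to sums, products and uniform limits. It passes to bounded inverses when $\inf|\tau|>0$. Multiplications by continuous functions and bounded multipliers $f(j/k)$, with $f$ continuous off the origin, have the evident symbols. Compact operators have symbol $0$, because $\operatorname{Op}(f)$ and its adjoint tend to zero strongly. Hence $B_x$ has symbol $b_x(t,\zeta/|\zeta|)$.

Write $\rho=|\zeta|$ and
$$
w=(\rho^{2s}+\rho^{-2\kappa})^{-1/2},\qquad w_1=\rho^sw,\qquad w_2=\rho^{-\kappa}w .
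$$
Then $w_1^2+w_2^2=1$ and $w\le\min(1,\rho^{-s})$. We use the same letters for these functions of $\Lambda/k$. Since $\epsilon^{-1}=k^{s+\kappa}$,
$$
\Sigma_x=k^{-2s}\,wT^{-1}w,\qquad T=q^{-1}w_1^2+w_2B_xw_2,\qquad c\le T\le C.\tag{4.1}
$$
The family $T$ has symbol $\tau=q^{-1}w_1^2+b_xw_2^2$.

**Lemma 4.1.** *Let a family $M$ have symbol $m$, and let $\mathcal K(t,t')$ be the kernel of $k^{-d}wMw$. Then $\mathcal K(t,t)\to\int w^2m(t,\zeta)\,d\zeta$ uniformly in $t$. Also $\mathcal K(t,t')\to0$ uniformly as $k\operatorname{dist}(t,t')\to\infty$.*

*Proof.* We have $\mathcal K(t,t')=k^{-d}\langle Mw\delta_{t'},w\delta_t\rangle$, where $\delta_t$ is the point mass at $t$, and $\|w\delta_t\|^2\le Ck^d$. So two replacements can be made with an arbitrarily small uniform error. First, replace $w$ by a smooth function with compact support away from the origin. Then replace $M$ by $\operatorname{Op}(f)$, where $f$ is a finite sum with smooth $f_l$ that approximates $m$ on this support.

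After these replacements the kernel equals, up to $O(1/k)$,
$$
\sum_le^{il\cdot t}\,k^{-d}\sum_j(w^2f_l)(j/k)\,e^{ij\cdot(t-t')}.
$$
Both assertions follow from Poisson's summation formula. ∎

Let $g\sim\mathcal N(0,\Sigma_x)$. By (4.1) and Lemma 4.1, uniformly in $t$,
$$
k^{2r}Eg(t)^2\to\int_{\mathbb R^d}\frac{d\zeta}{q^{-1}\rho^{2s}+b_x\rho^{-2\kappa}}=V_x(t).\tag{4.2}
$$
The radial integral is evaluated by $\int_0^\infty u^{-\gamma}(1+u)^{-1}du=\pi/\sin\pi\gamma$.

If $p<\infty$, then (4.2) gives $(E\|g\|_{L_p}^p)^{1/p}\sim R_p$. By (G2), this quantity differs from $E\|g\|_{L_p}$ by $O(\sigma)=o(R_p)$.

Let $p=\infty$, and put $\alpha=\min(1,r)$. Since $\Sigma_x\le C\operatorname{diag}(e_j^{-1})$,
$$
k^{2r}E(g(t)-g(t'))^2\le C(k|t-t'|)^\alpha .
$$
On a grid of mesh $\delta/k$, the expected maximum of $|g|$ is at most $(1+o(1))R_\infty$, by (4.2) and the usual bound for a maximum of Gaussian variables. By Dudley's bound, the oscillation between grid points adds at most $C\delta^{\alpha/2}k^{-r}\sqrt{\log k}$.

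For the lower bound, choose $\asymp(k/J)^d$ points, mutually $J/k$ apart, in a small neighbourhood of a maximum point of $V_x$. For large $J$, Lemma 4.1 shows that at these points the variables $k^rg$ have variances at least $\max V_x-\delta$ and covariances at most $\delta$. By (G1), their expected maximum is at least that of independent variables with variance $\max V_x-2\delta$. Letting $\delta\to0$ gives $E\|g\|_{L_\infty}\sim R_\infty$. ∎

## 5. Proof of Theorem 2.3

**Lower bound.** Under $\mu$, the expression
$$
\lambda^{2r}\sum_{|j|\ge\lambda}|\psi(j/|j|)(\varphi x)_j|^2
$$
has mean tending to the right side of (2.3). Its square root has Lipschitz constant $O(\lambda^{-d/2})$. By (G2), the Borel–Cantelli lemma over integer $\lambda$, and monotonicity of the sum, it converges almost surely to the same limit.

Take a countable family of pairs $(\varphi,\psi)$ that is dense for each degree of $\varphi$. By Egorov's theorem, there is a set of measure arbitrarily close to one on which $[x]$ is bounded and each of these limits is uniform. For $\varphi$ of fixed degree, the square root above is at most $C\sup|\varphi|\sup|\psi|\,[x]$. So (2.3) holds on this set for all pairs. This proves the last assertion of the theorem.

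In case (i), the lower bound follows from Theorem 2.2 with $p=2$, since $\mu(\Theta)>0$.

In case (ii), let $\mu'$ be the measure $\mu$ with some $q'<q$ in place of $q$. We show that $\mu'(\Theta)>0$. By truncating and shrinking a point of $\Theta$, we find $x_0\in U$ with $[x_0]^2<P$ and $\Pi_Jx_0=0$ for some $J$. Fix $P'$ with $Pq'/q<P'<P$.

For large $J'$, with positive $\mu'$-probability we have $\lambda^{2r}\|\Pi_\lambda x\|^2\le P'$ for all $\lambda\ge J'$. The vector $x-\Pi_{J'}x$ is independent of this event, and it is as close to $x_0$ as we wish with positive probability. On the intersection of these events $x\in U$. Moreover, for $\lambda<J'$,
$$
\lambda^{2r}\|\Pi_\lambda x\|^2\le\lambda^{2r}\|\Pi_\lambda x_0\|^2+P'(\lambda/J')^{2r}+\delta,
$$
with $\delta$ as small as we wish. For $\lambda\ge J$ the first term vanishes, and for $\lambda<J$ the second is small. So the right side is below $P$, and $x\in\Theta$.

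Theorem 2.2 with $q'$ now gives the lower bound $(q'/q)^{1-\gamma}$. Let $q'\uparrow q$.

**Upper bound.** The set $D_L$ is compact in $H^\beta$. It therefore suffices to consider sequences $\epsilon\to0$ and $x=x_\epsilon\in\Theta$ converging to some $x_0$. By A2, the family $B_x$ then has symbol $b=b_{x_0}$.

By (3.5), $\|\hat x-x^{\rm lin}\|\le C\eta k^{-r}$ outside an event of probability at most $Ce^{-N}$. Since $D$ is bounded, it suffices to estimate
$$
E\|x^{\rm lin}-x\|^2=\|Qx\|^2+k^{-2s}\operatorname{tr}(wT^{-1}w_2B_xw_2T^{-1}w),
$$
where
$$
Q=I-wT^{-1}w_2B_x(\Lambda/k)^{-\kappa},\qquad Q=q^{-1}wT^{-1}w_1(\Lambda/k)^s\ \text{ on }H^s .\tag{5.1}
$$
Put $\theta=\rho^{2s+2\kappa}/(\rho^{2s+2\kappa}+qb)$. By Lemma 4.1, $k^{2r}$ times the trace term tends to
$$
\iint \frac{w^2w_2^2b}{\tau^2}\,dt\,d\zeta=\int V_{x_0}dt-q\iint\theta^2\rho^{-2s}\,dt\,d\zeta .
$$
It remains to prove
$$
\limsup k^{2r}\|Qx\|^2\le q\iint\theta^2\rho^{-2s}\,dt\,d\zeta .\tag{5.2}
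$$

Let $\chi(\rho)\in[0,1]$ be continuous, equal to one on $[\delta,1/\delta]$, and supported in $[\delta/2,2/\delta]$. Apply the first formula of (5.1) to frequencies above $k/\delta$, and the second to frequencies below $\delta k$. This gives
$$
\|Q(I-\chi(\Lambda/k))x\|\le C(\delta^r+\delta^{d/2})k^{-r}.
$$
Also $Q\chi(\Lambda/k)=\operatorname{Op}(\theta\chi)$ in $\mathfrak Q$.

There are finitely many trigonometric polynomials $\varphi_i$, continuous functions $\psi_i$, and bounded increasing continuous functions $\theta_i(\rho)\ge0$ such that
$$
\theta^2\le\sum_i|\varphi_i(t)\psi_i(\omega)|^2\theta_i(\rho)^2\le(1+\delta)\theta^2.\tag{5.3}
$$
Indeed, the ratio $\theta(t,\omega,\rho)/\theta(t',\omega',\rho)$ is bounded, and it tends to one uniformly in $\rho$ as $(t',\omega')\to(t,\omega)$. Take a fine product partition of unity $\sum|\varphi_i\psi_i|^2=1$. Let $\theta_i$ be $\theta$ frozen at a point of the $i$-th support, multiplied by a constant slightly larger than one. Then approximate the $\varphi_i$ uniformly by trigonometric polynomials. In case (ii) one term suffices, with $\varphi=\psi=1$ and $\theta_1=\theta$.

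Let $G_i$ be multiplication by $\varphi_i$ followed by the multiplier $(\chi\theta_i\psi_i)(j/k)$. By (5.3),
$$
\operatorname{Op}(\theta\chi)^*\operatorname{Op}(\theta\chi)\le\sum_i G_i^*G_i\quad\text{in }\mathfrak Q .
$$
For large $k$, the operators $Q\chi(\Lambda/k)$ and $G_i$ depend only on $\Pi_{\delta k/4}x$, whose norm is $O(k^{-r})$. Therefore
$$
\|Q\chi(\Lambda/k)x\|^2\le\sum_i\|G_ix\|^2+o(k^{-2r}).
$$

Let $T_i(\lambda)$ be the sum in (2.3) for the pair $(\varphi_i,\psi_i)$. Let $\nu_i$ be the finite positive Stieltjes measure of the increasing function $\theta_i^21_{\rho\ge\delta/2}$. Summation by parts gives $\|G_ix\|^2\le\int T_i(\rho k)\,\nu_i(d\rho)$. Now use (2.3), or $[x]^2\le P$ in case (ii), together with $2rP=q\omega_d$:
$$
\limsup k^{2r}\|G_ix\|^2\le q\iint|\varphi_i\psi_i|^2\theta_i^2\rho^{-2s}\,dt\,d\zeta .
$$
Sum over $i$, use (5.3), and let $\delta\to0$. This proves (5.2) and the theorem. ∎

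## 6. Verification of the Examples

In both examples A3 and B1 are immediate. We check A1, A2 and B2.

**Example 2.1.** For $d\le3$ we have $\|v\|_{L_\infty}\le\delta\|\Delta v\|+C_\delta\|v\|$. Hence $G_x=(-\Delta+x)^{-1}$ is an isomorphism from $L_2$ to $H^2$, uniformly over $D$, and it is Lipschitz in $x\in L_2$. By duality the same holds from $H^{-2}$ to $L_2$. In particular, $u_x\in H^2$ is Lipschitz in $x$.

The operator $G_x$ is positivity improving [17], so the continuous function $u_x$ is positive. The set $D$ is weakly compact, and $x\mapsto u_x$ is continuous from the weak topology to the uniform one. Thus $u_x\ge c$ on $D$. Since $H^2$ is an algebra, multiplication by $u_x$ is an isomorphism of $H^{-2}$, uniformly over $D$.

The identity
$$
u_y-u_x=-G_y\big(u_x(y-x)\big)
$$
now gives A1 with $|h|=\|h\|_{-2}$, and A2 with $A_xh=-G_x(u_xh)$. Finally,
$$
-\Delta(u_xG_xh)=u_xh-u_xxG_xh-2\nabla u_x\cdot\nabla G_xh-(\Delta u_x)G_xh .
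$$
The last three terms are compact in $h\in L_2$, because $H^2$ embeds compactly in $L_\infty$ and in $W^1_4$. So $(A_x\Lambda^2)^*$ equals $-u_x$ up to a compact operator, and $b_x=u_x^2$.

**Example 2.2.** The $H^{-1}$ stability estimate below was proved for $H^2$ initial data by Konen and Nickl [13], who also studied the information operator. We need it for $L_2$ data. In this paragraph $t$ denotes time.

Let $\mathcal Z=L_4((0,T)\times\mathbb T^2)$. By the standard energy estimates and Ladyzhenskaya's inequality, $F:D\to\mathcal Z$ is bounded and Lipschitz. Let $\mathcal B(z,w)$ be the Leray projection of $\operatorname{div}(z\otimes w+w\otimes z)$. For $z$ in a bounded subset of $\mathcal Z$, let $w=\mathcal S_zh$ solve
$$
w_t-\nu\Delta w+\mathcal B(z,w)=0,\qquad w(0)=h .
$$
Then
$$
F(x)-F(y)=\mathcal S_{(F(x)+F(y))/2}(x-y).\tag{6.1}
$$
Hölder's and Ladyzhenskaya's inequalities give
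$$
|\langle\mathcal B(z,w),\Lambda^{-2}e\rangle|\le C\|z\|_{L_4}\|w\|\,\|e\|^{1/2}\|e\|_{-1}^{1/2}.\tag{6.2}
$$
Pairing the equation with $\Lambda^{-2}w$, we get
$$
\Big|\frac d{dt}\|w\|_{-1}^2+2\nu\|w\|^2\Big|\le\nu\|w\|^2+C\|z\|_{L_4}^4\|w\|_{-1}^2 .
$$
Gronwall's inequality, applied to each side, gives
$$
\|w\|_{\mathcal Y}\le C\|h\|_{-1},\qquad \|h\|_{-1}^2\le C\big(\|w(t)\|_{-1}^2+\|w\|_{\mathcal Y}^2\big).
$$
Averaging the second bound over $t$ shows that $\|\mathcal S_zh\|_{\mathcal Y}\asymp\|h\|_{-1}$. With (6.1), this is A1.

The difference $e=\mathcal S_zh-\mathcal S_{z'}h$ solves the equation for $z'$, with zero initial value and force $-\mathcal B(z-z',w)$. Put $\delta=\|z-z'\|_{\mathcal Z}$. By (6.2) and Young's inequality, the pairing of this force with $\Lambda^{-2}e$ is at most
$$
C\delta^2\|w\|^2+\frac\nu4\|e\|^2+C\delta^{-4}\|z-z'\|_{L_4}^4\|e\|_{-1}^2 .
$$
Gronwall's inequality gives
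$$
\|\mathcal S_zh-\mathcal S_{z'}h\|_{\mathcal Y}\le C\|z-z'\|_{\mathcal Z}\|h\|_{-1}.\tag{6.3}
$$
With (6.1), this proves A2 with $A_x=\mathcal S_{F(x)}$.

If $z$ is smooth, the force $\mathcal B(z,\mathcal S_0h)$ has norm at most $C\|h\|_{-2}$ in $L_2(0,T;H^{-2})$. The same energy estimate then gives $\|(\mathcal S_z-\mathcal S_0)h\|_{\mathcal Y}\le C\|h\|_{-2}$. Thus $(\mathcal S_z-\mathcal S_0)\Lambda$ is compact. By (6.3) and density, this holds for all $z\in\mathcal Z$. Since
$$
\Lambda\mathcal S_0^*\mathcal S_0\Lambda=(2\nu)^{-1}\big(I-e^{-2\nu T\Lambda^2}\big),
$$
the operator $B_x-(2\nu)^{-1}I$ is compact. This proves B2 with $b_x=1/(2\nu)$. ∎
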